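\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ccr}{C_{\rm cr}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}

\title{Augmented Krylov methods for matrix $\varphi$-function actions: error bounds on the field of values of the original matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
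\noindent\textbf{Abstract.}
A linear combination of actions of $\varphi_0(A),\dots,\varphi_s(A)$ can be read off from the exponential of an augmented matrix, as is done in KIOPS. Liu and Schweitzer bounded the error of the best approximation from the associated Krylov space through polynomial approximation of $\e^z$ on the field of values of a larger block matrix. We show that, for nonscalar $A$ and Krylov dimension at least $s$, this set can be replaced by the field of values of $A$ itself. The constant depends only on $s$, on upper bounds for how far this set reaches into the right half-plane and how far it lies from the origin, and on a lower bound for its diameter. If the off-diagonal block is normalized, the bound also holds for the Arnoldi approximation, computed with full orthogonalization in exact arithmetic. Up to the constant, it is optimal in the worst case. This constant is very large, but a companion bound, based on a vector-valued approximation problem, has the constant $20\sqrt{s+1}$ for convex enclosures that contain the origin and lie in the closed left half-plane. Without normalization, the Arnoldi error can grow exponentially with the norm of the off-diagonal block. We determine the sharp exponent and show that, for a fixed enclosure, such growth is confined to logarithmically many steps.

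\smallskip\noindent\textbf{Keywords.} matrix $\varphi$-functions, Arnoldi method, augmented matrix, field of values, polynomial approximation

\smallskip\noindent\textbf{MSC codes.} 65F60, 15A60, 30E10, 65L05
}

\section{Introduction}

An exponential integrator for a stiff system
\[
 y'(t)=Ay(t)+g(t,y(t)),\qquad A\in\C^{n\times n},
\]
treats the linear part exactly and replaces the nonlinearity locally by a polynomial in $t$; see~\cite{hoos10}. Once the step size is absorbed in $A$, each stage asks for a vector
\begin{equation}\label{eq:y}
 y=\sum_{j=0}^s\varphi_j(A)b_j,\qquad \varphi_j(z)=\sum_{k=0}^\infty\frac{z^k}{(k+j)!},
\end{equation}
with $s\ge1$. We write $b=[b_0^*,\dots,b_s^*]^*$ and $B=[b_s,\dots,b_1]$, and we denote by $\|\cdot\|$ the Euclidean vector and matrix norm.

Following Saad~\cite{saad92} and Sidje~\cite{sidj98}, Al-Mohy and Higham~\cite{alhi11} expressed~\eqref{eq:y} through one exponential. If $J$ is the nilpotent Jordan block of order $s$ and $\Pi$ extracts the first $n$ entries of a vector, then $y=\Pi\e^{K_\eta}c_\eta$ for every $\eta>0$, where
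\begin{equation}\label{eq:K}
 K_\eta=\begin{bmatrix}A&\eta B\\0&J\end{bmatrix},\qquad
 c_\eta=\begin{bmatrix}b_0\\ \eta^{-1}e_s\end{bmatrix}.
\end{equation}
They choose $\eta$ so as to normalize $B$. The KIOPS algorithm, as described in~\cite{grt18}, builds a Krylov space with $K=K_1$ and $c_1$. The classical convergence bounds~\cite{bere09,holu97} then involve the field of values $\F(K)$, which grows with $\|B\|$.

Liu and Schweitzer~\cite{lisc26} removed this dependence by relating $K$ to the matrix
\begin{equation}\label{eq:W}
 W=\begin{bmatrix}A&e_1^*\otimes I_n\\0&J\otimes I_n\end{bmatrix}
\end{equation}
of Al-Mohy and Liu~\cite{alli26}. Let $\Pol_k$ denote the polynomials of degree at most $k$, let $\|f\|_\Omega=\max_{z\in\Omega}|f(z)|$, and let $E_k(f,\Omega)=\min_{p\in\Pol_k}\|f-p\|_\Omega$. Their main result~\cite[Thm.~5.3, Cor.~5.4]{lisc26} is
\begin{equation}\label{eq:LS}
 \inf_{p\in\Pol_{m-1}}\|y-\Pi p(K)c_1\|\le\Ccr\|b\|\,E_{m-1}(\e^z,\F(W)),
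\end{equation}
where $\Ccr$ is the Crouzeix constant. This bound leaves two questions open. The set $\F(W)$ is always strictly larger than $\F(A)$, and it is not clear whether the enlargement is needed. Moreover,~\eqref{eq:LS} shows that the Krylov space contains a good approximation, but not that the Arnoldi method finds one.

In related settings, bounds on $\F(A)$ have been obtained by changing the algorithm. Niesen and Wright~\cite{niwr12} reduce~\eqref{eq:y} to a single action $\varphi_s(A)w$, where $\|w\|$ may be of order $\|A\|^s\|b\|$. Koskela and Ostermann~\cite{koos14} project $A$ onto a moment-matching subspace of $\C^n$ and derive a priori bounds from Cauchy integrals. For Fr\'echet derivatives, Kressner and Oehme~\cite{kroe26} modify the Arnoldi method so that it preserves the block triangular structure.

In this paper we answer both questions for the ordinary Arnoldi approximation $y_m$. Let $\Omega\supseteq\F(A)$ be compact and convex with diameter $d>0$. Suppose that $\Omega$ lies in the half-plane $\re z\le\sigma$ and meets the disk $|z|\le\sigma$. Our main result, Theorem~\ref{thm:main}, states that for $\eta=1/\|B\|$ and every $m\ge s$,
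\begin{equation}\label{eq:intro}
 \|y-y_m\|\le C(s,\sigma,d)\,\|b\|\,E_{m-1}(\e^z,\Omega).
\end{equation}
The same bound holds for the infimum in~\eqref{eq:LS}. The constant is independent of $n$, $m$ and $b$, and it is independent of $d$ once $d\ge1+\sigma$, so that it does not grow with the stiffness. Thus the combination~\eqref{eq:y} obeys the classical bound for the single action $\e^Ab_0$, up to a constant. No approximation from the Krylov space can do better in the worst case, again up to a constant. For every nonscalar $A$, the ratio of~\eqref{eq:intro} with $\Omega=\F(A)$ to~\eqref{eq:LS} tends to zero geometrically in $m$. Our value of $C(s,\sigma,d)$ is far too large for numerical use, and we therefore also give a bound with a small constant for the case $0\in\Omega$.

Section~\ref{sect:krylov} fixes the setting, and Section~\ref{sect:dd} identifies the approximation problem that governs the augmented Krylov space. Section~\ref{sect:reduction} reduces this problem to the approximation of $\e^z$. The main theorem follows in Section~\ref{sect:fov}. Section~\ref{sect:scaling} treats the unscaled matrix $K$, for which~\eqref{eq:LS} turns out not to extend to the Arnoldi approximation. We conclude in Section~\ref{sect:conclusions}.

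\section{Polynomial Krylov approximation}\label{sect:krylov}

For a square matrix $M$ and a vector $c\neq0$, let the columns of $V_m$ be an orthonormal basis of $\mathcal K_m(M,c)=\{p(M)c:p\in\Pol_{m-1}\}$. The Arnoldi approximation to $\Pi\e^Mc$ is
\begin{equation}\label{eq:arnoldi}
 y_m=\Pi V_m\e^{H_m}V_m^*c,\qquad H_m=V_m^*MV_m .
\end{equation}
We assume exact arithmetic. As in~\cite{lisc26}, the substepping and incomplete orthogonalization of KIOPS are not considered.

We recall some standard facts~\cite{high08,saad92}. If $\mathcal K_m(M,c)$ is invariant, then $y_m=\Pi\e^Mc$. Otherwise, the characteristic polynomial $\pi_m$ of $H_m$ is the unique monic polynomial of degree $m$ with $\pi_m(M)c\perp\mathcal K_m(M,c)$, and it minimizes $\|\pi(M)c\|$ among monic $\pi$ of degree $m$. Its zeros $\theta_1,\dots,\theta_m$ are the Ritz values, and
\begin{equation}\label{eq:errorformula}
 \Pi\e^Mc-y_m=\Pi g(M)\pi_m(M)c,\qquad
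 g(z)=\frac1{2\pi i}\oint\frac{\e^\lambda\dd\lambda}{\pi_m(\lambda)(\lambda-z)},
\end{equation}
where $g(z)$ is the divided difference of the exponential at $\theta_1,\dots,\theta_m,z$.

Crouzeix and Palencia~\cite{crpa17} proved that the field of values is a complete $(1+\sqrt2)$-spectral set. In particular, for every square matrix $M$ and entire functions $g_0,\dots,g_s$,
\begin{equation}\label{eq:crouzeix}
 \bigl\|[g_0(M),\dots,g_s(M)]\bigr\|\le\Ccr\max_{z\in\F(M)}\Bigl(\sum_{j=0}^s|g_j(z)|^2\Bigr)^{1/2},
 \qquad \Ccr\le1+\sqrt2 .
\end{equation}
Recent preprints obtain the constant $2$, in the scalar case~\cite{jin26,losc26} and in the matrix-valued case~\cite{open26}. We do not rely on them.

\subsection{Balanced augmentations}

We call $(M,c)$ an \emph{augmentation} of $(A,b)$ if
\[
 M=\begin{bmatrix}A&C\\0&N\end{bmatrix},\quad c=\begin{bmatrix}b_0\\\gamma\end{bmatrix},\quad
 N^s=0,\quad CN^{j-1}\gamma=b_j\quad(1\le j\le s).
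\]
It is \emph{balanced} if
\[
 \left\|\begin{bmatrix}C\\N\end{bmatrix}\right\|\le\sqrt2
 \qquad\text{and}\qquad \|N^j\gamma\|\le\|b\|\quad(j\ge0).
\]
The pairs $(K_\eta,c_\eta)$ and $(W,b)$ are augmentations. So are the pairs of~\cite[Eq.~(3.2)]{lisc26}, which represent the restriction of $W$ to an invariant subspace in an arbitrary basis $X$. The pair $(W,b)$ is balanced, and hence so is its restriction when $X$ is orthonormal. If $B\ne0$, then $(K_\eta,c_\eta)$ is balanced for $\eta=1/\|B\|$, because $\|B\|\le\|b\|$.

\subsection{Convex sets and Faber polynomials}

Throughout, $\Omega\subset\C$ is a compact convex set with diameter $d>0$, possibly a segment. We fix $\sigma\ge0$ and $z_0\in\Omega$ such that
\begin{equation}\label{eq:sigma}
 \re z\le\sigma\quad(z\in\Omega),\qquad |z_0|\le\sigma .
\end{equation}
Let $\Phi$ map $\overline\C\setminus\Omega$ conformally onto $\{|w|>1\}$, with $\Phi(z)\sim z/\capa(\Omega)$ at infinity. The maximum principle gives the Bernstein--Walsh inequality $|p(z)|\le|\Phi(z)|^k\|p\|_\Omega$ for $p\in\Pol_k$ and $z\notin\Omega$.

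The Faber polynomial $F_j$ is the polynomial part of $\Phi^j$ at infinity. Since $\Omega$ is convex, for each $z\in\Omega$ there is a probability measure $\mu_z$ on the unit circle with $F_j(z)=2\int w^j\dd\mu_z(w)$ for all $j\ge1$; see~\cite{bere09,kopo67}. Hence
\begin{equation}\label{eq:faber}
 \Bigl\|2g_0+\sum_{j=1}^kg_jF_j\Bigr\|_\Omega\le2\max_{|w|=1}\Bigl|\sum_{j=0}^kg_jw^j\Bigr| ,
\end{equation}
and in particular $\|F_j\|_\Omega\le2$.

We also use the classical estimate
\begin{equation}\label{eq:cap}
 C_\Omega^{-1}\,\frac{\capa(\Omega)^m}{m!}\le E_{m-1}(\e^z,\Omega)\le C_\Omega\,\frac{\capa(\Omega)^m}{m!}\qquad(m\ge1),
\end{equation}
with $C_\Omega$ depending only on $\Omega$. To see it, let $a_k$ be the Faber coefficients of $\e^z$, that is, the Laurent coefficients of $\exp(\Phi^{-1}(w))$. Then $|a_m|\le E_{m-1}(\e^z,\Omega)\le2\sum_{k\ge m}|a_k|$. Writing $\Phi^{-1}(w)=\capa(\Omega)w+\psi_0+O(1/w)$ and multiplying series gives $a_k=\e^{\psi_0}\capa(\Omega)^k(1+O(1/k))/k!$.

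\section{Divided-difference formulation}\label{sect:dd}

For an entire function $f$, set $f_{[0]}=f$ and $f_{[j+1]}(z)=(f_{[j]}(z)-f_{[j]}(0))/z$. For $f(z)=\e^{tz}$ with $t\ge0$ and $j\ge1$, this gives
\begin{equation}\label{eq:phiint}
 f_{[j]}(z)=t^j\varphi_j(tz)=\int_0^t\frac{(t-\tau)^{j-1}}{(j-1)!}\,\e^{\tau z}\dd\tau .
\end{equation}
We split an augmentation as $M=D+\Delta$ with $D=\diag(A,z_0I)$, and we put
\begin{equation}\label{eq:dj}
 d_0=c,\qquad d_j=\Delta M^{j-1}c=\begin{bmatrix}b_j\\(N-z_0I)N^{j-1}\gamma\end{bmatrix}\quad(1\le j\le s).
\end{equation}
For $j>s$ we have $d_j:=\Delta M^{j-1}c=0$. The second identity below is a moment-matching property of the kind used in~\cite{koos14}.

\begin{lemma}\label{lem:split}
Let $D_m=V_m^*DV_m$. For every entire $f$ and every $p\in\Pol_{m-1}$,
\[
 f(M)c=\sum_{j=0}^sf_{[j]}(D)d_j,\qquad
 p(M)c=V_m\sum_{j=0}^sp_{[j]}(D_m)V_m^*d_j .
\]
In particular, $\Pi f(M)c=\sum_{j=0}^sf_{[j]}(A)b_j$ and $\Pi\e^Mc=y$.
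\end{lemma}

\begin{proof}
From $M^{k+1}c=DM^kc+d_{k+1}$ we get $M^kc=\sum_{j\le k}D^{k-j}d_j$. This is the first identity for $f(z)=z^k$, and power series give the general case.

Next, the vectors $x_k=\sum_{j\le k}D_m^{k-j}V_m^*d_j$ satisfy $V_mx_0=c$ and $x_{k+1}=D_mx_k+V_m^*d_{k+1}$. If $V_mx_k=M^kc$, then $x_{k+1}=V_m^*M^{k+1}c$, and so $V_mx_{k+1}=M^{k+1}c$ as long as $k+1\le m-1$. The second identity follows by induction and linearity.
\end{proof}

A polynomial in $M$ therefore approximates all the $\varphi_j$ at once, through its divided differences. For $0\le t\le1$ we define
\begin{equation}\label{eq:EE}
 \EE_m(t,\Omega)=\min_{p\in\Pol_{m-1}}\max_{z\in\Omega}\Bigl(\sum_{j=0}^s\bigl|t^j\varphi_j(tz)-p_{[j]}(z)\bigr|^2\Bigr)^{1/2},
 \qquad \EE_m(\Omega)=\EE_m(1,\Omega).
\end{equation}
This is a convex minimax problem, and its value is continuous in $t$. If $r(z)=\e^z-p(z)$, then $z\mapsto r(tz)$ has the divided differences $t^jr_{[j]}(tz)$. Since $0\in\Omega$ implies $t\Omega\subseteq\Omega$, we obtain
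\begin{equation}\label{eq:monotone}
 \EE_m(t,\Omega)\le\EE_m(\Omega)\qquad\text{if }0\in\Omega .
\end{equation}

The next result shows that $\EE_m(\Omega)$ is the worst-case error of the best Krylov approximation, up to the factor $\Ccr$. The lower bound adapts the familiar duality argument for normal matrices~\cite{grgu94}.

\begin{theorem}\label{thm:best}
If $\F(A)\subseteq\Omega$, then every augmentation satisfies
\begin{equation}\label{eq:best}
 \inf_{p\in\Pol_{m-1}}\|y-\Pi p(M)c\|\le\Ccr\|b\|\,\EE_m(\Omega).
\end{equation}
Conversely, for each $m$ there are a diagonal matrix $A$ with $\F(A)\subseteq\Omega$ and a vector $b$ with $\|b\|=1$ for which the infimum is at least $\EE_m(\Omega)\ge E_{m-1}(\e^z,\Omega)$.
\end{theorem}

\begin{proof}
With $r=\e^z-p$, Lemma~\ref{lem:split} gives $y-\Pi p(M)c=[r_{[0]}(A),\dots,r_{[s]}(A)]\,b$. Hence~\eqref{eq:best} follows from~\eqref{eq:crouzeix}.

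For the converse, equip the span of $\Pol_{m-1}$ and $\e^z$ with the norm $\max_\Omega(\sum_j|f_{[j]}|^2)^{1/2}$. The functionals $f\mapsto\sum_ju_jf_{[j]}(z)$ with $z\in\Omega$ and $\|u\|=1$ form a compact norming set that is invariant under unimodular scalars. Their convex hull is therefore the dual unit ball. By the Hahn--Banach theorem, some finite convex combination
\[
 \ell(f)=\sum_iw_i\sum_{j=0}^su_{ij}f_{[j]}(\zeta_i)
\]
vanishes on $\Pol_{m-1}$ and has $\ell(\e^z)=\EE_m(\Omega)$. Take $A=\diag(\zeta_i)$, $b_j=(\sqrt{w_i}\,u_{ij})_i$ and $v=(\sqrt{w_i})_i$. Then $\|b\|=\|v\|=1$, and $v^*(y-\Pi p(M)c)=\ell(\e^z-p)=\EE_m(\Omega)$ for all $p\in\Pol_{m-1}$. The term $j=0$ in~\eqref{eq:EE} shows that $\EE_m(\Omega)\ge E_{m-1}(\e^z,\Omega)$.
\end{proof}

\subsection{Comparison with the block formulation}

\begin{proposition}\label{pro:compare}
Suppose that $A$ is not a multiple of the identity. Then
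\[
 \EE_m(\F(A))\le\Ccr\,E_{m-1}(\e^z,\F(W))\quad(m\ge1),\qquad \capa\F(A)<\capa\F(W).
\]
\end{proposition}

\begin{proof}
Let $z=x^*Ax$ with $\|x\|=1$. Compressing $W$ with $I_{s+1}\otimes x$ gives the matrix $W_z$ that~\eqref{eq:W} associates with the $1\times1$ matrix $z$, so $\F(W_z)\subseteq\F(W)$. By Lemma~\ref{lem:split}, the first row of $r(W_z)$ is $[r_{[0]}(z),\dots,r_{[s]}(z)]$. The norm of this row is thus at most $\Ccr\|r\|_{\F(W)}$, which proves the first claim.

The leading $2\times2$ block of $W_z$ has as its field of values the ellipse with foci $z$ and $0$ and minor axis $1$. Hence $\F(A)$ lies in the interior of $\F(W)$. So $\F(W)$ contains a proper dilate of $\F(A)$ and has larger capacity.
\end{proof}

Consequently,~\eqref{eq:best} with $\Omega=\F(A)$ never exceeds~\eqref{eq:LS} by more than the factor $\Ccr$. By~\eqref{eq:cap} and Theorem~\ref{thm:reduction} below, it is smaller by a factor of order $(\capa\F(A)/\capa\F(W))^m$ as $m\to\infty$.

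\section{Reduction to the exponential}\label{sect:reduction}

We now compare $\EE_m(t,\Omega)$ with
\[
 \varepsilon:=E_{m-1}(\e^z,\Omega).
\]
Inserting the best approximation of $\e^z$ into~\eqref{eq:EE} is not enough, because its error oscillates and the divided differences pick up Markov factors that grow with $m$. Instead, we approximate $(z-a)^s\,t^s\varphi_s(tz)$ for a point $a$ to the right of $\Omega$, correct the approximant so that it has an $s$-fold zero at $a$, and divide by $(z-a)^s$. The correction is affordable because the error grows like $|\Phi|^m$ near $a$, while the correcting polynomials gain a factor $|\Phi|^{-m}$.

\subsection{Polynomials outside a convex set}

Let $R=\max_{z\in\Omega}|z-z_0|$, so that $R\ge d/2$. For $\zeta\in\C\setminus\Omega$, put
\[
 \kappa_\zeta=1+\frac{|\zeta-z_0|}R,\qquad
 \omega_\zeta(z)=\frac{1-v\,\Phi(z)}{\Phi(z)-\bar v},\quad v=\frac1{\Phi(\zeta)} .
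\]
The function $\omega_\zeta$ maps $\overline\C\setminus\Omega$ conformally onto the unit disk, and $\omega_\zeta(\zeta)=0$.

\begin{lemma}\label{lem:koebe}
Let $\zeta,\lambda\in\C\setminus\Omega$. Then
\begin{equation}\label{eq:omega}
 |\omega_\zeta(\lambda)|\ge\frac1{16\kappa_\zeta}\min\Bigl\{1,\frac{|\lambda-\zeta|}{|\lambda-z_0|}\Bigr\}.
\end{equation}
Moreover, if $m\ge1$ and $P\in\Pol_m$ satisfies $|P(z)|\le|z-\zeta|$ on $\Omega$, then
\begin{equation}\label{eq:wbw}
 |P(\zeta)|\le8\,|\zeta-z_0|\,|\Phi(\zeta)|^m .
\end{equation}
\end{lemma}

\begin{proof}
Define $\chi$ on the unit disk by $\chi(\omega_\zeta(z))=(z-\zeta)/(z-z_0)$. It is holomorphic and univalent, with $\chi(0)=0$. If $z_1\in\Omega$ has $|z_1-z_0|=R$, then $\chi$ omits the value $(z_1-\zeta)/(z_1-z_0)$, whose modulus is at most $\kappa_\zeta$. Koebe's one-quarter theorem~\cite[Chap.~2]{dure83} gives
\[
 \frac1{|\zeta-z_0|\,|\omega_\zeta'(\zeta)|}=|\chi'(0)|\le4\kappa_\zeta .
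\]
The growth theorem $|\chi(u)|\le|\chi'(0)|\,|u|/(1-|u|)^2$ then yields $|\chi(u)|\le16\kappa_\zeta|u|$ for $|u|\le1/2$. This proves~\eqref{eq:omega} if $|\omega_\zeta(\lambda)|\le1/2$, and otherwise~\eqref{eq:omega} is trivial.

The function $P\omega_\zeta/((z-\zeta)\Phi^{m-1})$ is holomorphic in $\overline\C\setminus\Omega$, and it is bounded by $1$ by the maximum principle. Evaluating at $\zeta$ gives $|P(\zeta)|\le4\kappa_\zeta|\zeta-z_0|\,|\Phi(\zeta)|^{m-1}$. Finally, $\kappa_\zeta\le2|\Phi(\zeta)|$ by the Bernstein--Walsh inequality for $z-z_0$.
\end{proof}

\begin{lemma}\label{lem:twopoint}
Let $\zeta,\lambda\in\C\setminus\Omega$ be distinct, and let $k\ge1$ satisfy $|\Phi(\lambda)|^k\ge26$. Then there is $Q\in\Pol_k$ with
\[
 Q(\zeta)=0,\qquad Q(\lambda)=1,\qquad \|Q\|_\Omega\le\frac{20}{|\omega_\zeta(\lambda)|\,|\Phi(\lambda)|^k}.
\]
\end{lemma}

\begin{proof}
With $v=1/\Phi(\zeta)$, the polynomial $G(w)=(1-vw)(w^k-\bar v^k)/(w-\bar v)$ has degree $k$ and is bounded by $2$ on the unit circle. It satisfies $G\circ\Phi=\omega_\zeta\cdot(\Phi^k-\bar v^k)$. Let $P\in\Pol_k$ be the polynomial on the left of~\eqref{eq:faber} formed from the coefficients of $G$, so that $\|P\|_\Omega\le4$.

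The function $h=P-G\circ\Phi$ is holomorphic in $\overline\C\setminus\Omega$, and $|h|\le6$ by the maximum principle. The Schwarz lemma gives $|h(\lambda)-h(\zeta)|\le12|\omega_\zeta(\lambda)|$. Since $P(\zeta)=h(\zeta)$, we find
\[
 |P(\lambda)-P(\zeta)|\ge|\omega_\zeta(\lambda)|\bigl(|\Phi(\lambda)|^k-13\bigr)\ge\tfrac12|\omega_\zeta(\lambda)|\,|\Phi(\lambda)|^k
\]
and $\|P-P(\zeta)\|_\Omega\le10$. Take $Q=(P-P(\zeta))/(P(\lambda)-P(\zeta))$.
\end{proof}

\subsection{Comparison of the approximation problems}

Set $a=4\sigma+28s$, and let $\mathcal C$ be the circle $|\lambda-a|=a/4$. Since $\sigma\le a/4$, for $\lambda\in\mathcal C$ and $z\in\Omega$ we have
\begin{equation}\label{eq:circle}
 \tfrac34a\le\re\lambda\le\tfrac54a,\qquad|\lambda-z|\ge\tfrac12a,\qquad|\lambda-z_0|\le\tfrac32a .
\end{equation}

\begin{lemma}\label{lem:growth}
Let $f(z)=\int_{[0,1]}\e^{\tau z}\dd\nu(\tau)+p_0(z)$, where $p_0\in\Pol_{m-1}$ and $\nu$ is a complex measure of total variation $\|\nu\|$. Let $r=f-p$, where $p$ is the best approximation to $f$ on $\Omega$ from $\Pol_{m-1}$. Then
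\[
 \|r\|_\Omega\le\e^\sigma\|\nu\|\,\varepsilon,\qquad
 |r(\lambda)|\le24\,\e^{\sigma+\re\lambda}\,|\Phi(\lambda)|^m\,\|\nu\|\,\varepsilon\quad(\lambda\in\mathcal C).
\]
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, the map $z\mapsto\tau z+(1-\tau)z_0$ sends $\Omega$ into itself. Composing the best approximation of $\e^z$ with this map and multiplying by $\e^{-(1-\tau)z_0}$ shows that $E_{m-1}(\e^{\tau z},\Omega)\le\e^\sigma\varepsilon$. Integration against $\nu$ gives the first bound.

Now let $g(z)=(f(z)-f(\lambda))/(z-\lambda)$. From
\[
 \frac{\e^{\tau z}-\e^{\tau\lambda}}{z-\lambda}=\int_0^\tau\e^{(\tau-\theta)\lambda}\,\e^{\theta z}\dd\theta
\]
we see that $g$ has the same form as $f$, with a measure of total variation at most $\|\nu\|\,\e^{\re\lambda}/\re\lambda$. Hence some $q\in\Pol_{m-1}$ has $\|g-q\|_\Omega\le\frac4{3a}\e^{\sigma+\re\lambda}\|\nu\|\varepsilon$. The function
\[
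 P=r-(z-\lambda)(g-q)=f(\lambda)-p+(z-\lambda)q
\]
belongs to $\Pol_m$, and $P(\lambda)=r(\lambda)$. By~\eqref{eq:circle}, for $z\in\Omega$,
\[
 |P(z)|\le|z-\lambda|\Bigl(\frac2a+\frac{4\,\e^{\re\lambda}}{3a}\Bigr)\e^\sigma\|\nu\|\varepsilon
 \le|z-\lambda|\,\frac2a\,\e^{\sigma+\re\lambda}\|\nu\|\varepsilon .
\]
The second bound follows from~\eqref{eq:wbw} with $\zeta=\lambda$.
\end{proof}

\begin{theorem}\label{thm:reduction}
There is an absolute constant $\Gamma$ such that, under~\eqref{eq:sigma}, for all $m\ge s$ and $t\in[0,1]$,
\begin{equation}\label{eq:Lambda}
 \EE_m(t,\Omega)\le\Lambda\,E_{m-1}(\e^z,\Omega),\qquad
 \Lambda:=\Gamma^{s+\sigma}\max\Bigl\{1,\frac{1+\sigma}d\Bigr\}^s .
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $|\Phi(\lambda)|^m\le\e^{a/4}$ for some $\lambda\in\mathcal C$. The best approximation $p$ of $\e^z$ has $\|p\|_\Omega\le2\e^\sigma$. The Bernstein--Walsh inequality then gives $|p(\lambda)|\le2\e^{a/2}\le\frac12\e^{\re\lambda}$. By Lemma~\ref{lem:growth},
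\[
 \tfrac12\e^{\re\lambda}\le|\e^\lambda-p(\lambda)|\le24\,\e^{a/2+\re\lambda}\varepsilon ,
\]
so that $1\le48\,\e^{a/2}\varepsilon$. Since $|t^j\varphi_j(tz)|\le\e^\sigma/j!$ on $\Omega$, the zero polynomial in~\eqref{eq:EE} yields $\EE_m(t,\Omega)\le2\e^\sigma\le96\,\e^{3a/4}\varepsilon$. This is a bound of the required form.

From now on, $|\Phi(\lambda)|^m>\e^{a/4}\ge\e^{7s}$ for all $\lambda\in\mathcal C$. Put $\kappa=1+a/R$. Then $\kappa_a\le\frac54\kappa$, and~\eqref{eq:omega} and~\eqref{eq:circle} give $|\omega_a(\lambda)|\ge1/(120\kappa)$ on $\mathcal C$. Write $m=k_1+\dots+k_s$ with integers $k_i\ge\lfloor m/s\rfloor\ge m/(2s)$. As $|\Phi(\lambda)|^{k_i}\ge\e^{7/2}>26$, Lemma~\ref{lem:twopoint} applies with $\zeta=a$ to each $k_i$. The product $Q_\lambda\in\Pol_m$ of the resulting $s$ polynomials is divisible by $(z-a)^s$ and satisfies
\begin{equation}\label{eq:Q}
 Q_\lambda(\lambda)=1,\qquad\|Q_\lambda\|_\Omega\le(2400\kappa)^s\,|\Phi(\lambda)|^{-m}.
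\end{equation}

Let $\phi(z)=t^s\varphi_s(tz)$ and $f(z)=(z-a)^s\phi(z)$. For $0\le j\le s$, the function $z^{s-j}\phi(z)$ differs from $t^j\varphi_j(tz)$ by an element of $\Pol_{s-1}\subseteq\Pol_{m-1}$. By~\eqref{eq:phiint} and the binomial theorem, $f$ has the form required in Lemma~\ref{lem:growth}, with
\[
 \|\nu\|\le\sum_{j=0}^s\binom sj\frac{a^j}{j!}\le2^s\e^a .
\]
Let $r=f-p$ be as in that lemma, and let $r_a\in\Pol_{s-1}$ be the Taylor polynomial of $r$ at $a$. Put $\mathcal S=(z-a)^s\Pol_{m-1-s}$, with $\Pol_{-1}=\{0\}$. Because $f$ has an $s$-fold zero at $a$, we have $p+r_a\in\mathcal S$. Therefore, in the norm $\|\cdot\|_\Omega$,
\[
 \dist(f,\mathcal S)\le\|r\|_\Omega+\dist(r_a,\mathcal S).
\]

Every $z\in\Omega$ lies outside $\mathcal C$, so Cauchy's formula gives
\[
 r_a(z)=\frac1{2\pi i}\oint_{\mathcal C}r(\lambda)\sum_{j=0}^{s-1}\frac{(z-a)^j}{(\lambda-a)^{j+1}}\dd\lambda
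 =\frac1{2\pi i}\oint_{\mathcal C}r(\lambda)\,\frac{(z-a)^s}{(\lambda-a)^s(z-\lambda)}\dd\lambda .
\]
The polynomial $(z-a)^s/(\lambda-a)^s-Q_\lambda(z)$ lies in $\Pol_m$ and is divisible by $(z-a)^s(z-\lambda)$. Hence the kernel in the last integral differs from $Q_\lambda(z)/(z-\lambda)$ by an element of $\mathcal S$, and its distance from $\mathcal S$ is at most $2\|Q_\lambda\|_\Omega/a$. As $\dist(\cdot,\mathcal S)$ is a continuous seminorm, it follows that
\[
 \dist(r_a,\mathcal S)\le\tfrac12\max_{\lambda\in\mathcal C}|r(\lambda)|\,\|Q_\lambda\|_\Omega .
\]
The powers of $|\Phi(\lambda)|$ in Lemma~\ref{lem:growth} and in~\eqref{eq:Q} cancel. We conclude that some $q\in\Pol_{m-1-s}$ satisfies
\begin{equation}\label{eq:weighted}
 |z-a|^s\,|\phi(z)-q(z)|\le13\,\e^{5a/2}(4800\kappa)^s\,\varepsilon\qquad(z\in\Omega).
\end{equation}

Finally, take $\tilde p(z)=\sum_{j<s}(tz)^j/j!+z^sq(z)\in\Pol_{m-1}$. Then $t^j\varphi_j(tz)-\tilde p_{[j]}(z)=z^{s-j}(\phi(z)-q(z))$ for $0\le j\le s$, and so
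\[
 \EE_m(t,\Omega)\le\sqrt{s+1}\,\max_{z\in\Omega}\,\max\{1,|z|\}^s\,|\phi(z)-q(z)| .
\]
On $\Omega$ we have $|z-a|\ge\max\{|z|,\frac34a\}$ and $|z|\le\sigma+R$. Hence
\[
 \kappa\,\frac{\max\{1,|z|\}}{|z-a|}\le1+\frac{4(1+\sigma+R)}{3R}\le5\max\Bigl\{1,\frac{1+\sigma}d\Bigr\}.
\]
Combining this with~\eqref{eq:weighted} and $\e^{5a/2}=\e^{10\sigma+70s}$ proves~\eqref{eq:Lambda}.
\end{proof}

The proof gives $\Gamma=\e^{84}$, which we have not tried to optimize. The factor $d^{-s}$ for small sets is necessary. On the disk $|z|\le\varrho$, the Taylor polynomial gives $E_{m-1}(\e^z,\Omega)\le\e^\varrho\varrho^m/m!$, while Cauchy's estimate for $\varphi_s-p_{[s]}$ gives $\EE_m(\Omega)\ge\varrho^{m-s}/m!$.

\section{Field-of-values bounds for the Arnoldi approximation}\label{sect:fov}

The field of values of $H_m$ need not lie in $\Omega$, but that of $D_m$ does. We therefore compare $y_m$ with an auxiliary approximation built from $D_m$, which serves only in the analysis. The comparison uses variation of constants, as in the analysis of the Lanczos method in~\cite{dgk98}.

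\begin{proposition}\label{pro:duhamel}
Let $\F(A)\subseteq\Omega$, let $(M,c)$ be an augmentation with $\re z\le\mu$ on $\F(M)$, and put $\beta=(\sum_{j=0}^s\|d_j\|^2)^{1/2}$. Then, for every $m\ge1$,
\[
 \|y-y_m\|\le2\Ccr\,\beta\Bigl(\EE_m(\Omega)+\|\Delta\|\int_0^1\e^{\mu(1-t)}\,\EE_m(t,\Omega)\dd t\Bigr).
\]
\end{proposition}

\begin{proof}
Let $u(t)=\e^{tM}c$ and $\hat u(t)=\sum_{j=0}^st^j\varphi_j(tD_m)V_m^*d_j$. For $p\in\Pol_{m-1}$ and $r(z)=\e^{tz}-p(z)$, Lemma~\ref{lem:split} gives
\[
 u(t)-V_m\hat u(t)=\sum_{j=0}^sr_{[j]}(D)d_j-V_m\sum_{j=0}^sr_{[j]}(D_m)V_m^*d_j .
\]
Since $\F(D_m)\subseteq\F(D)=\conv(\F(A)\cup\{z_0\})\subseteq\Omega$, inequality~\eqref{eq:crouzeix} yields
\begin{equation}\label{eq:aux}
 \|u(t)-V_m\hat u(t)\|\le2\Ccr\,\beta\,\EE_m(t,\Omega).
\end{equation}

By~\eqref{eq:dj}, $\Delta u(t)=\sum_{j=1}^st^{j-1}d_j/(j-1)!$. Hence $\hat u'=D_m\hat u+V_m^*\Delta u$ and $\hat u(0)=V_m^*c$. As $H_m=D_m+V_m^*\Delta V_m$, the difference $\delta(t)=\e^{tH_m}V_m^*c-\hat u(t)$ solves
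\[
 \delta'=H_m\delta+V_m^*\Delta(V_m\hat u-u),\qquad\delta(0)=0 .
\]
From $\F(H_m)\subseteq\F(M)$ we have $\|\e^{tH_m}\|\le\e^{\mu t}$ for $t\ge0$, and therefore
\[
 \|\delta(1)\|\le\|\Delta\|\int_0^1\e^{\mu(1-t)}\|u(t)-V_m\hat u(t)\|\dd t .
\]
It remains to use $\|y-y_m\|\le\|u(1)-V_m\hat u(1)\|+\|\delta(1)\|$ and~\eqref{eq:aux}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Omega\supseteq\F(A)$ be a compact convex set of diameter $d>0$ that satisfies~\eqref{eq:sigma}, and let $\Lambda$ be as in~\eqref{eq:Lambda}.
\begin{enumerate}
\item[(a)] For every augmentation and every $m\ge s$,
\[
 \inf_{p\in\Pol_{m-1}}\|y-\Pi p(M)c\|\le\Ccr\Lambda\,\|b\|\,E_{m-1}(\e^z,\Omega).
\]
\item[(b)] For every balanced augmentation and every $m\ge s$, the Arnoldi approximation~\eqref{eq:arnoldi} satisfies
\[
 \|y-y_m\|\le20\sqrt{s+1}\,(1+\sigma)\,\e^\sigma\Lambda\,\|b\|\,E_{m-1}(\e^z,\Omega).
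\]
\item[(c)] If $0\in\Omega$, then for every balanced augmentation and every $m\ge1$,
\[
 \|y-y_m\|\le20\sqrt{s+1}\,\e^\sigma\,\|b\|\,\EE_m(\Omega).
\]
\end{enumerate}
For each $m$, the left-hand sides are at least $\|b\|\,\EE_m(\Omega)\ge\|b\|\,E_{m-1}(\e^z,\Omega)$ for some $b\ne0$ and some diagonal $A$ with $\F(A)\subseteq\Omega$.
\end{theorem}

\begin{proof}
Part (a) combines Theorems~\ref{thm:best} and~\ref{thm:reduction}. The last assertion follows from Theorem~\ref{thm:best}, because $y_m\in\Pi\mathcal K_m(M,c)$.

Let the augmentation be balanced. Then $\|M-\diag(A,0)\|\le\sqrt2$, so we may take $\mu=\sigma+\sqrt2$ in Proposition~\ref{pro:duhamel}. Also $\|\Delta\|\le\sqrt2+|z_0|\le\mu$, whence
\[
 1+\|\Delta\|\int_0^1\e^{\mu(1-t)}\dd t\le\e^\mu .
\]
By~\eqref{eq:dj} and the triangle inequality,
\[
 \beta\le\Bigl(\|b\|^2+\sum_{j=0}^{s-1}\|N^j\gamma\|^2\Bigr)^{1/2}+|z_0|\Bigl(\sum_{j=0}^{s-1}\|N^j\gamma\|^2\Bigr)^{1/2}
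 \le(1+|z_0|)\sqrt{s+1}\,\|b\| .
\]
Since $2(1+\sqrt2)\,\e^{\sqrt2}<20$, we arrive at
\[
 \|y-y_m\|\le20\sqrt{s+1}\,(1+|z_0|)\,\e^\sigma\|b\|\max_{0\le t\le1}\EE_m(t,\Omega).
\]
Theorem~\ref{thm:reduction} now gives (b). For (c), choose $z_0=0$ and use~\eqref{eq:monotone}.
\end{proof}

\subsection{KIOPS specialization}

For dissipative problems, the constants depend on $s$ alone.

\begin{corollary}\label{cor:kiops}
Let $\F(A)$ lie in the closed left half-plane, and let $\Omega=\conv(\F(A)\cup\{0\})$ have diameter at least $1$. Let $B\neq0$, and let $y_m$ be computed from $(K_\eta,c_\eta)$ with $\eta=1/\|B\|$. Then, for $m\ge s$,
\[
 \|y-y_m\|\le20\sqrt{s+1}\,\|b\|\,\EE_m(\Omega)\le20\sqrt{s+1}\,\Gamma^s\|b\|\,E_{m-1}(\e^z,\Omega).
\]
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:main}(c) and~\ref{thm:reduction} with $\sigma=0$.
\end{proof}

If $A$ is negative semidefinite, then $\EE_m$ can be bounded without solving a minimax problem. Let $T_k$ denote the Chebyshev polynomials and $\mathcal I_k$ the modified Bessel functions of the first kind.

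\begin{proposition}\label{pro:hermitian}
For $h>0$ and $m\ge1$,
\[
 \EE_m([-2h,0])\le2\e^{-h}\sum_{k=m}^\infty\mathcal I_k(h)\,\tau_k,\qquad
 \tau_k:=\sum_{j=0}^s\frac{T_k^{(j)}(1)}{j!\,h^j}\le\sum_{j=0}^s\frac{(2k^2/h)^j}{(2j)!} .
\]
\end{proposition}

\begin{proof}
Truncating the Chebyshev series of $\e^z$ leaves the error $2\e^{-h}\sum_{k\ge m}\mathcal I_k(h)T_k(1+z/h)$. On $[-2h,0]$, the $j$th divided difference of $T_k(1+z/h)$ equals $T_k^{(j)}(\xi)/(j!\,h^j)$ for some $\xi\in[-1,1]$. The claim follows from the classical bound~\cite{rivl90}
\[
 |T_k^{(j)}(\xi)|\le T_k^{(j)}(1)=\prod_{i=0}^{j-1}\frac{k^2-i^2}{2i+1}.\qedhere
\]
\end{proof}

The bound on $E_{m-1}(\e^z,\F(W))$ in~\cite[Prop.~5.5]{lisc26} is the same series with $\tau_k$ replaced by $T_k(1+R_s/h)$, where $R_s=\frac12+\cos\frac\pi{s+1}$. That factor grows exponentially in $k$, whereas $\tau_k$ grows polynomially. For $s\ge2$ we have $R_s\ge1$, and then $\tau_k\le T_k(1+1/h)\le T_k(1+R_s/h)$ for every $k$.

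\section{Sensitivity to right-hand-side scaling}\label{sect:scaling}

In this section, $y_m$ is computed from the unscaled pair $K=K_1$, $c=c_1$, which is the one studied in~\cite{lisc26}. The relevant set is still $\Omega$, but the constant now depends on $B$.

\begin{corollary}\label{cor:unscaled}
Under the assumptions on $\Omega$ in Theorem~\ref{thm:main}, for every $m\ge s$,
\[
 \|y-y_m\|\le4\Ccr\,\e^{1+\sigma}\Lambda\;\e^{\|B\|/2}\bigl(\|b\|^2+s+s\sigma^2\bigr)^{1/2}E_{m-1}(\e^z,\Omega).
\]
\end{corollary}

\begin{proof}
In Proposition~\ref{pro:duhamel} we may take $\mu=1+\sigma+\|B\|/2$. We have $\|\Delta\|\le2\mu$ and $\beta^2=\|b\|^2+s(1+|z_0|^2)$. Now apply Theorem~\ref{thm:reduction}.
\end{proof}

\subsection{A lower bound}

\begin{proposition}\label{pro:example}
Let $s=1$, $n=m\ge2$ and $\theta>0$. Define $A$ by $Ae_i=e_{i+1}$ for $i<m$ and $Ae_m=0$, and let
\[
 b_0=e_m-2\theta e_{m-1},\qquad b_1=e_1+2\theta e_m .
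\]
Then $\|B\|=\sqrt{1+4\theta^2}$, $\|b\|=\sqrt2\,\|B\|$, and $\|y-y_m\|\ge\frac12\varphi_{m+1}(\theta)$.
\end{proposition}

\begin{proof}
Since $Ab_0+b_1=e_1$, we have $K^jc=[e_j^*,0]^*$ for $1\le j\le m$. The polynomial $\pi(z)=z^m-\theta z^{m-1}-\frac12$ gives $\pi(K)c=\frac12[e_m^*,-1]^*$, which is nonzero and orthogonal to $c,Kc,\dots,K^{m-1}c$. Hence $\pi=\pi_m$. By~\eqref{eq:errorformula} and Lemma~\ref{lem:split}, applied with the vectors $e_m$ and $-b_1$,
\[
 y-y_m=\tfrac12\bigl(g(A)e_m-g_{[1]}(A)b_1\bigr).
\]
Because $e_1^*A=0$, the first entry of this vector is $-\frac12g'(0)$. For large $|\lambda|$,
\[
 \frac1{\pi(\lambda)}=\lambda^{-m}\sum_{i\ge0}\Bigl(\frac\theta\lambda+\frac1{2\lambda^m}\Bigr)^i=\sum_{k\ge0}h_k\lambda^{-m-k},\qquad h_k\ge\theta^k .
\]
The integral in~\eqref{eq:errorformula} then gives $g'(0)=\sum_{k\ge0}h_k/(m+k+1)!\ge\varphi_{m+1}(\theta)$.
\end{proof}

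Here $A$ and $W$ do not depend on $\theta$, while $\varphi_{m+1}(\theta)\sim\e^\theta\theta^{-m-1}$ and $\theta\sim\|B\|/2$ as $\theta\to\infty$. Thus the exponent $1/2$ in Corollary~\ref{cor:unscaled} cannot be lowered. Furthermore, the infimum in~\eqref{eq:LS} cannot be replaced by the Arnoldi error for $K$, whatever constant is used in place of $\Ccr$. The inequality~\eqref{eq:LS} itself is of course not affected.

\subsection{Number of exceptional steps}

The example is tuned to one step $m$. Our last result shows that such steps are rare.

\begin{theorem}\label{thm:rare}
Let $\F(A)\subseteq\Omega$, $\|B\|>1$ and $\rho=\|A\|+\sqrt2$. For all $m\ge s$, with at most $s\log_2\|B\|$ exceptions,
\[
 \|y-y_m\|\le7\rho^s\e^{5\rho}\,\|B\|\,\|b\|\,\frac{\capa(\Omega)^{m-s}}{m!}
 \le C(s,\Omega)\,\|B\|\,\|b\|\,E_{m-1}(\e^z,\Omega).
\]
\end{theorem}

\begin{proof}
Let $\eta=1/\|B\|$ and $S=\diag(I_n,\eta I_s)$. Then $K=SK_\eta S^{-1}$, $c=Sc_\eta$ and $\|K_\eta\|\le\rho$. Let $v_j=p_j(K_\eta)c_\eta$, $0\le j<L$, be all the Arnoldi vectors of the balanced pair, with $\deg p_j=j$. We may assume that $m<L$, since otherwise $y_m=y$. Let $\xi_j\in\C^s$ be the lower block of $v_j$ multiplied by $\sqrt{1-\eta^2}$. Then
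\[
 (Sv_i)^*(Sv_j)=\delta_{ij}-\xi_i^*\xi_j,\qquad
 \Sigma_k:=I_s-\sum_{j<k}\xi_j\xi_j^*\succeq\eta^2I_s\quad(0\le k\le L).
\]
Put $\alpha_j=\xi_j^*\Sigma_m^{-1}\xi_m$. Since $\sum_{j<m}\alpha_j\xi_j=\Sigma_m^{-1}\xi_m-\xi_m$, the vector $S(v_m+\sum_{j<m}\alpha_jv_j)$ is orthogonal to $Sv_0,\dots,Sv_{m-1}$. Hence the polynomial $\pi_m$ of the pair $(K,c)$ is a nonzero multiple of $p_m+\sum_{j<m}\alpha_jp_j$.

We next bound the $\alpha_j$. The numbers $x_k=-\frac12\log_2\det\Sigma_k$ are nondecreasing, with $x_0=0$ and $x_k\le s\log_2\|B\|$. From $\Sigma_{j+1}\succ0$ we get $\xi_j^*\Sigma_j^{-1}\xi_j<1$. For $j<m$, all eigenvalues of $\Sigma_j^{1/2}\Sigma_m^{-1}\Sigma_j^{1/2}$ are at least $1$, so none exceeds the determinant $4^{x_m-x_j}$ of this matrix. The Cauchy--Schwarz inequality now gives $|\alpha_j|\le2^{x_m-x_j}$.

Call $m$ exceptional if $x_m-m>\min_{j<m}(x_j-j)$. We count these steps by the rising sun argument. The running minimum of $x_j-j$ starts at $0$, is unchanged at an exceptional step, and falls by at most $1$ at any other step. If $k$ of the steps $1,\dots,L-1$ are exceptional, then $x_{L-1}-(L-1)\ge-(L-1-k)$, and so $k\le s\log_2\|B\|$. At every other step, $|\alpha_j|\le2^{m-j}$ for all $j<m$.

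Let $m$ be such a step. In terms of the Hessenberg matrices $\widetilde H_k$ of the balanced pair, the Arnoldi recurrence reads
\[
 [p_0(z),\dots,p_{k-1}(z)]\,(zI-\widetilde H_k)=\tilde h_{k+1,k}\,p_k(z)\,e_k^* ,
\]
where $\|\widetilde H_k\|\le\rho$ and $|\tilde h_{k+1,k}|\le\rho$. For $|z|\ge5\rho$ it gives $|p_k(z)|\ge4|p_{k-1}(z)|>0$, whence $\sum_{j<m}|\alpha_jp_j(z)|<|p_m(z)|$. All Ritz values of $(K,c)$ at step $m$ therefore lie in the disk $|z|<5\rho$.

By the Hermite--Genocchi formula~\cite[App.~B]{high08}, the matrix $g(K)$ in~\eqref{eq:errorformula} is the integral of $\e^{t_1\theta_1+\dots+t_m\theta_m}\e^{t_0K}$ over the simplex $t_i\ge0$, $\sum_it_i=1$, with total mass $1/m!$. Since $\|\e^{tK}\|\le\|S\|\|S^{-1}\|\e^{t\rho}=\|B\|\e^{t\rho}$, we obtain $\|g(K)\|\le\|B\|\e^{5\rho}/m!$.

Finally, $K^sc=K_\eta^sc_\eta=[w^*,0]^*$ with $\|w\|\le\sqrt2\rho^s\|b\|$. Comparing $\pi_m$ with the monic polynomial $\capa(\Omega)^{m-s}z^sF_{m-s}(z)$ gives
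\[
 \|\pi_m(K)c\|\le\capa(\Omega)^{m-s}\|F_{m-s}(A)w\|\le2\sqrt2\,\Ccr\,\rho^s\|b\|\capa(\Omega)^{m-s}.
\]
As $2\sqrt2\,\Ccr<7$, the first inequality follows. The second follows from~\eqref{eq:cap} and $\|A\|\le2\max_{z\in\Omega}|z|$.
\end{proof}

In contrast to Theorem~\ref{thm:main}, the constant here grows exponentially with $\|A\|$.

\section{Conclusions}\label{sect:conclusions}

We have shown that, for $m\ge s$, the set $\F(W)$ in the bound of Liu and Schweitzer can be replaced by any convex enclosure of $\F(A)$ that is not a single point. For balanced augmentations, the resulting bound holds for the Arnoldi approximation itself; see Theorem~\ref{thm:main}. The constants depend only on $s$, $\sigma$ and a lower bound for $d$, and up to these constants the bound is optimal in the worst case. For the unscaled KIOPS matrix, the error at a single step can grow like $\e^{\|B\|/2}$, up to powers of $\|B\|$. For a fixed enclosure, this factor can be replaced by $\|B\|$ at all but $s\log_2\|B\|$ steps; see Proposition~\ref{pro:example} and Theorem~\ref{thm:rare}.

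Our results are analytical, and we report no numerical experiments. It remains open to find a realistic value of $\Gamma$, to obtain a version of Theorem~\ref{thm:rare} whose constant does not grow with $\|A\|$, and to treat incomplete orthogonalization.

\end{document}
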